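# Optimal Size of Group-Wise Subsamples for Mini-Max Upper Expectation Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mini-max estimator of upper expectation regression minimizes the largest of $k$ least squares losses in $p$ variables. Suppose that each group is reduced to a weighted subsample, independently and from its own data only. We ask how many observations per group are needed so that, on every data set, the minimum-norm subsample estimator attains the optimal full-data loss within a factor $1+\epsilon$ with probability $1-\delta$. For $k\ge3$, $p\ge2$, and $\epsilon,\delta$ below absolute constants, the answer is, up to constant factors,
$$\min\Big\{\frac{p\sqrt{\log(k/\delta)}}{\epsilon},\ \frac{p}{\epsilon^2},\ p^2\Big\}.$$
Uniform approximation of the losses gives only the last two terms. The first comes from a leave-one-group-out argument, which shows that each loss must be estimated to accuracy $\epsilon$ at just two points and to accuracy $\sqrt\epsilon$ elsewhere. In the same parameter range, every group-wise Poisson scheme with inverse-probability weights needs order $p\log(k/\delta)/\epsilon^2$ observations per group. Poisson schemes whose probabilities use the full data still need order $\log(1/\delta)/\epsilon^2$.

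**Keywords:** upper expectation; mini-max regression; Poisson subsampling; balanced subsampling; coreset

**MSC:** 62J05; 62D05; 68W20

## 1. Introduction

Data collected at different times or sites often fall into groups with different error distributions. Motivated by sublinear expectations [1], ref. [2] proposed to fit a common regression coefficient by minimizing the largest group loss. Liu [3] gave each group its own intercept and studied Poisson subsampling for the resulting estimator. The same objective is known as group distributionally robust least squares, for which ref. [4] gives fast solvers.

The optimal subsampling literature chooses probabilities that minimize an asymptotic variance [5–7]. Ref. [3] follows this approach in a setting where one group has the strictly largest error variance, so that the problem is asymptotically least squares in that group. When several groups compete for the maximum, the subsample must also reproduce the levels of their losses. Errors in these levels are known to cause slow rates [8].

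This suggests a question: *is the mini-max problem inherently more expensive to subsample than least squares?* For a single least squares problem, the sample size needed for relative error $\epsilon$ grows like $1/\epsilon$ [9], also under convex constraints [10]. For a maximum of several losses on arbitrary data, the best guarantees we know come from approximating every loss uniformly. That takes $O(p/\epsilon^2)$ observations per group by [11], or $O(p^2)$ by Carathéodory's theorem.

Our main contribution answers the question for schemes that subsample each group independently and from its own data. For a fixed number of groups and a fixed confidence level, $O(p/\epsilon)$ observations per group suffice on every data set, with no pilot estimator and no gap between the group losses. For $k\ge3$, $p\ge2$ and small $\epsilon,\delta$, we determine the optimal size up to constants in all four parameters. The difficulty is that the subsample estimator depends on the sampling errors, so accuracy at a fixed point seems useless. We show that, once the other groups are fixed, a single test point governs whether a given group can be underestimated at the solution.

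A second contribution is a converse: accuracy at fixed points is also necessary. It yields the matching lower bound. It also shows that the slow rate is unavoidable for Poisson subsampling, whatever probabilities are used.

Subsamples that are accurate at each fixed point have been studied for graph Laplacians [12–14]. The one we need is assembled from known discrepancy tools: Gaussian projection [15,16], the operator-norm bound of [17,18], and the removal of large singular directions, as in [14]. Its subgaussian guarantee is of the type given by the Gram–Schmidt walk [19]. We include its proof for completeness.

Section 2 defines the problem, and Section 3 gives the sufficient and the necessary conditions. Section 4 determines the optimal size and treats Poisson subsampling. Section 5 contains two examples, and Section 6 concludes. All proofs are in Appendix A.

## 2. Upper Expectation Regression Model

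### 2.1. The Mini-Max Estimator

The data are $(y_{ij},x_{ij})\in\mathbb R\times\mathbb R^p$ for $i\le k$ and $j\le n$. We treat them as fixed and assume no model. As in [3], let $\hat\mu_i$ be the intercept of a least squares fit within group $i$, and put
$$L_i(\beta)=\frac1n\sum_{j=1}^n(y_{ij}-\hat\mu_i-\beta'x_{ij})^2,\qquad Q(\beta)=\max_{i\le k}L_i(\beta).$$
The mini-max estimator $\hat\beta_N$ minimizes $Q$ over a parameter set $B$. The upper bounds below allow $B=\mathbb R^p$ or any nonempty compact convex set. The lower bounds are for $B=\mathbb R^p$.

We write $\ell=\log(k/\delta)$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2. Subsampling Schemes

A *scheme* assigns random weights $w_{ij}\ge0$ to every data set. The subsample consists of the observations with nonzero weight. Put
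$$L_i^*(\beta)=\frac1n\sum_{j=1}^nw_{ij}(y_{ij}-\hat\mu_i-\beta'x_{ij})^2,\qquad Q^*(\beta)=\max_{i\le k}L_i^*(\beta).$$
The subsample estimator $\tilde\beta$ is the minimizer of $Q^*$ over $B$ that has the least Euclidean norm. It exists and is unique. We use the following terms.

- A scheme has *size* $r$ if, for every $n$ and every data set, each group keeps at most $r$ observations in expectation.
- It is *$(\epsilon,\delta)$-accurate* if, for every $n$ and every data set,
$$P\{Q(\tilde\beta)\le(1+\epsilon)Q(\hat\beta_N)\}\ge1-\delta.\tag{1}$$
- It is *local* if the weight vectors of different groups are independent and the law of each depends on the data only through that group. The rule may vary with $i$, and the weights may be biased.
- It is *Poisson* if it first computes possibly random probabilities $\pi_{ij}$, then draws independent indicators $I_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})$ and sets $w_{ij}=I_{ij}/\pi_{ij}$, with $0/0=0$.

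Locality formalizes the requirement that each site prepare its subsample without seeing the others.

It is convenient to whiten each group. Take an orthonormal basis of the column space of the matrix with rows $(x_{ij}',\,y_{ij}-\hat\mu_i)$, and let $a_{i1}',\dots,a_{in}'$ be the rows of the basis matrix. These vectors have dimension at most $p+1$ and satisfy $\sum_ja_{ij}a_{ij}'=I$. There is an affine map $v_i$ such that
$$L_i(\beta)=\|v_i(\beta)\|^2,\qquad L_i^*(\beta)=v_i(\beta)'(I+E_i)v_i(\beta),\qquad E_i=\sum_j(w_{ij}-1)a_{ij}a_{ij}'.$$

## 3. General Weighted Subsampling

### 3.1. A Sufficient Condition

The usual route to (1) requires $\|E_i\|=O(\epsilon)$. The following theorem requires much less.

**Theorem 1.** *Let $0<\epsilon\le1$ and let the weight vectors of the groups be independent. Suppose that, for every $i$ and every fixed unit vector $u$,*
$$P\Big\{\|E_i\|>\frac{\sqrt\epsilon}4\Big\}\le\frac{\delta}{3k},\qquad P\Big\{|u'E_iu|>\frac{\epsilon}{16}\Big\}\le\frac{\delta}{3k}.\tag{2}$$
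*Then (1) holds.*

The second condition is used at two points per group. One is $\hat\beta_N$, and the other is determined by the subsamples of the remaining groups. No union bound over a net of parameters is needed.

### 3.2. A Necessary Condition

Write $\beta=(t,\gamma)\in\mathbb R\times\mathbb R^{p-1}$. Call a group *homogeneous* if its responses and its first covariate vanish and its nonzero rows occur in pairs $\pm x$. Its loss is then a quadratic form $L(\gamma)$.

**Theorem 2.** *Let $k\ge3$, $p\ge2$ and $\epsilon,\delta\le1/4$, and consider an $(\epsilon,\delta)$-accurate local scheme. For each $n\ge2p$ there is $\kappa_0>0$ with the following property. Take any homogeneous group of size $n$, with loss $L$, and let $L_l^*$ be the result of applying the rule of group $l$ to it. Then, for every $u\in\mathbb R^{p-1}$,*
$$\max_{3\le l\le k}P\{L_l^*(u)<(1-3\epsilon)\kappa_0L(u)\}\le2\delta,\qquad\sum_{l=3}^kP\{L_l^*(u)>(1+3\epsilon)\kappa_0L(u)\}\le4\delta.\tag{3}$$
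*If the scheme is Poisson, then $\kappa_0\ge1/2$.*

The factor $\kappa_0$ is unavoidable, since multiplying all weights by a constant does not change $\tilde\beta$.

## 4. Optimal Subsampling Strategies

### 4.1. The Optimal Size

Define
$$r_*=\min\Big\{\frac{p\sqrt\ell}{\epsilon},\ \frac p{\epsilon^2},\ p^2\Big\}.$$

**Theorem 3.**

*(a) Let $k,p\ge1$, $\epsilon\le1$ and $\delta\le1/2$. There is an $(\epsilon,\delta)$-accurate local scheme that always keeps at most $Cr_*$ observations per group. It is unbiased: $\mathbb EL_i^*(\beta)=L_i(\beta)$ for all $i$ and $\beta$.*

*(b) There is an absolute constant $\delta_0>0$ such that, for $k\ge3$, $p\ge2$, $\epsilon\le1/128$ and $\delta\le\delta_0$, every $(\epsilon,\delta)$-accurate local scheme has size at least $cr_*$.*

The first term of $r_*$ is attained by Algorithm 1 below. It also gives a bound on $\tilde\beta-\hat\beta_N$, the error studied in [3]. The bound holds in finite samples and allows ties between groups.

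**Corollary 1.** *Suppose that $n^{-1}\sum_jx_{ij}x_{ij}'\succeq\Sigma\succ0$ for all $i$, and let $\delta\le1/2$. Apply Algorithm 1 independently to each group with $r\ge Cp\sqrt\ell$. Then, with probability at least $1-\delta$,*
$$(\tilde\beta-\hat\beta_N)'\Sigma(\tilde\beta-\hat\beta_N)\le\frac{Cp\sqrt\ell}{r}\,Q(\hat\beta_N).$$

### 4.2. Implementation by Balanced Subsampling

The absolute constants $\alpha,\tau,\theta,C_0$ are fixed in Appendix A.

---

**Algorithm 1.** Balanced subsampling of one group.

**Require:** $a_1,\dots,a_n\in\mathbb R^d$ with $\sum_ja_ja_j'=I$, and a target $r\ge C_0d$.

**Ensure:** nonnegative weights, at most $r$ of them nonzero.

1. Set $w_j=1$ for all $j$.
2. **While** the number $m$ of nonzero weights exceeds $r$, repeat steps 3–6.
3. Put $M_j=w_ja_ja_j'$. Choose a set $J$ of $m_1=2\lfloor m/4\rfloor$ indices with $w_j>0$ and $\operatorname{tr}M_j\le4d/m$, and divide it into pairs. For $s\in\mathbb R^J$, put $\mathcal As=\sum_{j\in J}s_jM_j$.
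4. Let $V\subset\mathbb R^J$ consist of the vectors that take opposite values on each pair and are orthogonal to all right singular vectors of $\mathcal A$ with singular value above $8d/m$. Here matrices carry the Frobenius norm. Let $K=\{s:\|\mathcal As\|\le4\alpha\sqrt{d/m}\}$.
5. Draw a standard normal $g\in\mathbb R^J$. Let $\tau s$ be its projection onto $K\cap V\cap[-\tau,\tau]^J$. Redraw until at least $\theta m_1$ coordinates of $s$ equal $\pm1$.
6. Replace $w_j$ by $w_j(1+s_j)$ for $j\in J$.
7. **Return** $w$.

---

### 4.3. The Cost of Poisson Subsampling

**Theorem 4.** *Let $k\ge3$, $p\ge2$, $\epsilon\le1/128$ and $\delta\le\delta_0$.*

*(a) Every $(\epsilon,\delta)$-accurate local Poisson scheme has size at least $cp\ell/\epsilon^2$. One of size $Cp(\ell/\epsilon^2+\epsilon^{-1}\log p)$ exists.*

*(b) Every $(\epsilon,\delta)$-accurate Poisson scheme, local or not, has size at least $c\log(1/\delta)/\epsilon^2$.*

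In the regime where the first term of $r_*$ is smallest, the optimal cost per dimension is $\sqrt\ell/\epsilon$, and local Poisson subsampling pays at least its square. Part (b) covers probabilities computed from a common pilot or from $\hat\beta_N$ itself, such as the A- and L-optimal probabilities of [3].

## 5. Examples

**Example 1 (two competing groups).** Let $p=1$, $k=2$ and $h=r^{-1/4}$. In group 1, the rows $(x,y)$ take the four values $\pm\sqrt2(1,h)$ and $\pm\sqrt2(0,1)$ equally often. Group 2 has $-h$ in place of $h$. The losses are $1+(\beta\mp h)^2$, so $\hat\beta_N=0$.

Apply uniform Poisson subsampling with $r\to\infty$ and $r/n\to0$. By the central limit theorem, the convex function $s\mapsto\sqrt r\,\{Q^*(hs)-1\}$ converges in finite-dimensional distributions to
$$\max\{G_1+(s-1)^2,\ G_2+(s+1)^2\},$$
where $G_1,G_2$ are independent $N(0,2)$ variables. Hence $r^{1/4}(\tilde\beta-\hat\beta_N)$ converges in law to an $N(0,1/4)$ variable clipped to $[-1,1]$. On the same data, Corollary 1 gives the order $r^{-1/2}$.

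**Example 2 (the role of tie-breaking).** Let $L_1=L_1^*\equiv1$ and $L_2(\beta)=\|\beta\|^2$. Every $\beta$ with $L_2^*(\beta)\le1$ minimizes $Q^*$. The worst such point has $Q(\beta)=\max\{1,1/\lambda_{\min}(I+E_2)\}$, which (2) bounds only by $1+O(\sqrt\epsilon)$. Thus Theorem 1 needs a rule for choosing among minimizers. The rule is irrelevant when every subsample has full column rank.

## 6. Conclusions

For a fixed number of groups and confidence level, the mini-max estimator can be subsampled at the $1/\epsilon$ rate of least squares. Poisson subsampling cannot achieve this rate. For local schemes with $k\ge3$, $p\ge2$ and small $\epsilon,\delta$, we determined the optimal size up to constants.

These results concern the number of retained observations. Algorithm 1 whitens the data and solves convex programs, so it is not faster than forming the Gram matrices, and we have not optimized its constants. The lower bound of Theorem 3 does not cover $k\le2$ or schemes in which the groups communicate or share randomness. The optimal total size when communication is allowed is not determined here.

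## Appendix A

We begin with five lemmas. The first is a form of the standard argument for constrained least squares; compare [10].

**Lemma A1.** *Let $\mathcal C\subset\mathbb R^d$ be nonempty and convex, and let $v$ be the point of least norm in its closure. Let $E$ be symmetric with $\|E\|\le\eta\le1/2$.*

*(a) Every $z\in\mathcal C$ satisfies $z'(I+E)z\ge(1-2\eta^2)\|v\|^2+v'Ev$.*

*(b) If $z\in\mathcal C$ minimizes $z'(I+E)z$ over $\mathcal C$, then $\|v\|^2\ge(1-\eta^2)\|z\|^2$.*

**Proof.** Put $\Delta=z-v$. Since $v'\Delta\ge0$,
$$z'(I+E)z\ge v'(I+E)v-2\eta\|v\|\|\Delta\|+(1-\eta)\|\Delta\|^2.$$
Minimizing over $\|\Delta\|$ gives (a).

In (b), the point $z$ also minimizes over the closure, so $z'(I+E)\Delta\le0$. Hence $z'\Delta\le\eta\|z\|\|\Delta\|$, and
$$\|z\|^2-\|v\|^2=2z'\Delta-\|\Delta\|^2\le\eta^2\|z\|^2.\qquad\square$$

Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. We use the following published result.

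**Fact** ([18], Section 4, building on [17]). *There is an absolute constant $\alpha$ such that the following holds. If $m\ge\max(2d,100)$ and $M_1,\dots,M_m$ are positive semidefinite $d\times d$ matrices with $\sum_jM_j\preceq I$, then*
$$\gamma_m\Big\{s:\Big\|\sum_js_jM_j\Big\|\le\alpha\sqrt{d/m}\Big\}\ge e^{-\alpha m}.$$

The next lemma is a version of the projection theorems in [15,16].

**Lemma A2.** *There are $\tau,\theta>0$ and $m_0$, depending only on $\alpha$, with the following property. Let $m\ge m_0$, let $K\subset\mathbb R^m$ be closed, symmetric and convex with $\gamma_m(K)\ge e^{-\alpha m}$, and let $V$ be a subspace of dimension at least $m/4$. With probability at least $1/2$, the projection of a standard normal $g$ onto $K\cap V\cap[-\tau,\tau]^m$ has at least $\theta m$ coordinates equal to $\pm\tau$.*

**Proof.** Choose $R=R(\alpha)$ with $P(\|g\|>R\sqrt m)\le e^{-\alpha m}/2$. For an index set $S$ with $|S|\le m/8$, let $W=V\cap\{z:z_S=0\}$, so that $\dim W\ge m/8$. Put $K_S=K\cap W\cap\{\|z\|\le R\sqrt m\}$.

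Among parallel sections of $K$, the central one has the largest Gaussian measure, by symmetry and log-concavity. So $K_S$ has Gaussian measure in $W$, and hence volume in $W$, at least $e^{-\alpha m}/2$. Urysohn's inequality gives $\mathbb E\sup_{z\in K_S}g'z\ge2bm$ for some $b=b(\alpha)>0$.

By Gaussian concentration, this supremum is below $bm$ with probability at most $\exp\{-b^2m/(2R^2)\}$. Take $\theta\le1/8$ small enough for a union bound over all $|S|\le\theta m$, and take $m_0$ large. Then, with probability at least $1/2$, all these suprema are at least $bm$ and $\|g\|_1\le m$.

On this event, multiply the maximizer by $\lambda=\min(1,b/R^2)$. This gives a point $z_S\in K_S$ with $\|g-z_S\|^2\le\|g\|^2-\lambda bm$.

Put $\tau=\lambda b/3$. Let $z$ be the projection and let $S$ index its coordinates equal to $\pm\tau$. Removing inactive constraints does not change $z$. So if $|S|\le\theta m$, then $\|g-z\|\le\|g-z_S\|$. But $\|g-z\|^2\ge\|g\|^2-2\tau m$, a contradiction. $\square$

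**Lemma A3.** *For a large enough absolute constant $C_0$, Algorithm 1 is well defined. Its error matrix $E=\sum_j(w_j-1)a_ja_j'$ has mean zero and always satisfies $\|E\|\le C\sqrt{d/r}$. For every unit vector $u$ and every $x>0$,*
$$P(|u'Eu|>x)\le2\exp(-cx^2r^2/d^2).$$

**Proof.** Suppose that $\sum_jM_j\preceq2I$ at the start of a round. At least $m/2$ active indices then have trace at most $4d/m$, so $J$ exists. Also $m_1\ge m/3$.

The squared singular values of $\mathcal A$ sum to at most $m_1(4d/m)^2$. So at most $m_1/4$ of them exceed $(8d/m)^2$, and $\dim V\ge m_1/4$. The Fact, applied to the matrices $M_j/2$, gives $\gamma_{m_1}(K)\ge e^{-\alpha m_1}$. By Lemma A2, each draw in step 5 is accepted with probability at least $1/2$.

Because of the pairing, half of the coordinates equal to $\pm1$ are $-1$. Each round therefore removes at least $\theta m/6$ observations. It changes $E$ by $\mathcal As$, whose norm is at most $4\alpha\tau^{-1}\sqrt{d/m}$. The successive values of $m$ decrease geometrically and exceed $r$. Thus the accumulated error is at most $C\sqrt{d/r}\le1$, which maintains $\sum_jM_j\preceq2I$ by induction.

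Projection onto a symmetric closed convex set is odd and 1-Lipschitz. Hence $X=u'(\mathcal As)u$ is an odd function of $g$, with Lipschitz constant $\Lambda=8d/(\tau m)$. Gaussian concentration gives $\mathbb Ee^{\lambda X}\le e^{\lambda^2\Lambda^2/2}$ for all real $\lambda$. The acceptance event $G$ is symmetric and has probability at least $1/2$. Therefore $\mathbb E(s\mid G)=0$, and
$$\mathbb E(e^{\lambda X}\mid G)=\mathbb E(\cosh\lambda X\mid G)\le1+2(e^{\lambda^2\Lambda^2/2}-1)\le e^{\lambda^2\Lambda^2}.$$

These statements hold conditionally on all earlier rounds, and the sum of $\Lambda^2$ over the rounds is always at most $C(d/r)^2$. It follows that $E$ has mean zero and that $\mathbb Ee^{\lambda u'Eu}\le e^{C\lambda^2d^2/r^2}$. Chernoff's bound completes the proof. $\square$

The next proof uses the block-splitting idea of [20].

**Lemma A4.** *Let $H$ be a $b\times b$ matrix, at least half of whose entries equal $-b^{-2}$. Let $\xi,\zeta$ be independent uniform sign vectors. For every integer $1\le h\le b/32$,*
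$$P\Big\{\xi'H\zeta\ge\frac{\sqrt h}{64b}\Big\}\ge\frac1{32}\Big(\frac3{32}\Big)^h.$$

**Proof.** By the Paley–Zygmund inequality, a Rademacher sum is at least half its standard deviation with probability at least $3/32$. In absolute value, the probability is at least $3/16$.

At least $b/3$ rows of $H$ contain at least $b/4$ of the stated entries, and so have norm at least $b^{-3/2}/2$. Call a coordinate of $H\zeta$ large if its absolute value is at least $b^{-3/2}/4$. The expected number of large coordinates is at least $b/16$. Hence there are at least $b/32$ of them with probability at least $1/32$.

Given such a $\zeta$, divide the coordinates into $h$ classes, each containing at least $b/(64h)$ large ones. The classes contribute independently to $\xi'H\zeta$. Each contributes at least $1/(64b\sqrt h)$ with probability at least $3/32$. $\square$

**Lemma A5.** *Let $Z=\sum_{j\le N}c_jI_j$, where $c_j\ge0$ and the $I_j$ are independent $\mathrm{Bernoulli}(\pi_j)$ variables. Suppose that $\epsilon\le1/128$, $c_j\pi_j\le2/N$, $\sum_j\pi_j\le m$ and $N\ge32m/\epsilon$. If $P(|Z-1|>3\epsilon)\le1/30$, then*
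$$P(Z>1+3\epsilon)\ge\tfrac12\exp(-C\epsilon^2m).$$

**Proof.** The terms with $\pi_j>1/4$ contribute at most $4m\cdot8/N\le\epsilon$. Delete them. The remaining sum lies in $\mathcal J=[1-4\epsilon,1+3\epsilon]$ with probability at least $29/30$.

Call a remaining term big if $c_j>7\epsilon$. Suppose that the probabilities of the big terms sum to more than $1/4$. Then some subfamily has total probability in $(1/4,1/2]$. Its sum is zero with probability at least $1/2$, and it exceeds $7\epsilon$ with probability at least $1/5$. Given all other terms, one of these two events puts the total outside $\mathcal J$. This is a contradiction.

So no big term is selected with probability at least $3/4$. The sum $Y$ of the remaining terms that are not big therefore satisfies $P(Y\notin\mathcal J)\le1/20$.

Let $D$ be the difference of two independent copies of $Y$. Then $P(|D|>7\epsilon)\le1/10$ and
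$$\mathbb ED^4\le3(\mathbb ED^2)^2+49\epsilon^2\,\mathbb ED^2.$$
If $\mathbb ED^2>196\epsilon^2$, the Paley–Zygmund inequality would give $P(|D|>7\epsilon)>1/6$. Hence $\operatorname{Var}Y\le98\epsilon^2$. Chebyshev's inequality then gives $\mathbb EY\ge1-24\epsilon\ge1/2$.

Now multiply the probabilities of the terms of $Y$ by $1+\lambda$, where $\lambda=128\epsilon\le1$. Under the new law, $Y$ has mean at least $1+40\epsilon$ and variance at most $\frac83\cdot98\epsilon^2\le(17\epsilon)^2$. It therefore exceeds $1+3\epsilon$ with probability at least $3/4$. The second moment of the likelihood ratio is
$$\prod_j\Big(1+\frac{\lambda^2\pi_j}{1-\pi_j}\Big)\le e^{4\lambda^2m/3}.$$
By the Cauchy–Schwarz inequality, $P(Y>1+3\epsilon)\ge\frac9{16}e^{-4\lambda^2m/3}$ under the original law. Since $Z\ge Y$, the lemma follows. $\square$

**Proof of Theorem 1.** Put $q=Q(\hat\beta_N)$ and $\eta=\sqrt\epsilon/4$. Let $\mathcal G$ be the event that
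$$\|E_i\|\le\eta\quad\text{and}\quad L_i^*(\hat\beta_N)\le(1+\epsilon/16)q\qquad\text{for all }i.$$
By (2), $P(\mathcal G)\ge1-2\delta/3$. On $\mathcal G$ we have $Q^*(\tilde\beta)\le(1+\epsilon/16)q$. If $q=0$, this gives $Q(\tilde\beta)=0$ on $\mathcal G$. So assume $q>0$. It suffices to prove, for each $i$, that
$$P\big(\mathcal G\cap\{L_i(\tilde\beta)>(1+\epsilon)q\}\big)\le\frac{\delta}{3k}.\tag{A1}$$

*Step 1: a nested family.* Condition on the weights of all other groups. Let $f=\max_{l\ne i}L_l^*$, with $f=0$ if $k=1$. For $\beta\in B$, define
$$\mathcal C(\beta)=\{b\in B:f(b)<f(\beta)\}\cup\{b\in B:f(b)=f(\beta),\ \|b\|\le\|\beta\|\}.$$
These sets are totally ordered by inclusion and do not depend on the weights of group $i$.

They are also convex. A proper convex combination of two members has $f$-value at most $f(\beta)$. If equality holds, both members have $f$-value $f(\beta)$, and hence norm at most $\|\beta\|$.

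The point $\tilde\beta$ minimizes $L_i^*$ over $\mathcal C(\tilde\beta)$. Indeed, suppose that $b\in\mathcal C(\tilde\beta)$ and $L_i^*(b)<L_i^*(\tilde\beta)$. If $f(b)<f(\tilde\beta)$, then $Q^*(b)<Q^*(\tilde\beta)$, which is impossible. Otherwise $b$ is another minimizer of $Q^*$ with norm at most $\|\tilde\beta\|$, which is also impossible.

*Step 2: one test point.* Put $T=(1+\epsilon/2)q$. Let $U$ be the union of those sets $\mathcal C(\beta)$ on which $L_i\ge T$ everywhere. As a nested union of convex sets, $U$ is convex. If it is nonempty, let $v$ be the point of least norm in the closure of $v_i(U)$, and put $u=v/\|v\|$. Then $\|v\|^2\ge T$. Under our conditioning, $u$ is a fixed vector.

*Step 3: failure is detected at that point.* Suppose that the event in (A1) occurs. By Step 1 and Lemma A1(b),
$$\inf_{\mathcal C(\tilde\beta)}L_i\ge(1-\epsilon/16)(1+\epsilon)q\ge T.$$
Thus $\tilde\beta\in U$. Lemma A1(a), applied to $v_i(U)$, gives
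$$(1+\epsilon/16)q\ge L_i^*(\tilde\beta)\ge(1-\epsilon/8+u'E_iu)\|v\|^2.$$
Since $(1-3\epsilon/16)(1+\epsilon/2)>1+\epsilon/16$, this forces $u'E_iu<-\epsilon/16$. By independence and (2), the conditional probability of this is at most $\delta/(3k)$. This proves (A1). $\square$

The lower bounds use the following encoding. Any function $\sum_{j\le m}(b_j-z_j'\beta)^2$ is the loss of a group of any size $n\ge2m$. Take the rows $(x,y)=\pm\sqrt{n/2}\,(z_j,b_j)$ and fill the rest of the group with zeros. The fitted intercept is then zero. Subsampling multiplies the $j$th term by the average of the weights of its two rows.

**Proof of Theorem 2.** If $L(u)=0$, then $L_l^*(u)=0$ and there is nothing to prove. So assume $L(u)=1$. Fix a nonempty set $S\subset\{3,\dots,k\}$ and a large number $M$. Give the homogeneous group to every $l\in S$, and set
$$L_1(t,\gamma)=(2-t)^2,\qquad L_2(t,\gamma)=M^2\|\gamma-tu\|^2.$$
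All other groups are zero. Then $\min Q\le Q(1,u)=1$.

We have $L_1^*=\kappa(2-t)^2$, where the law of $\kappa$ depends only on the scheme and $n$. The seminorm $\nu=\max_{l\in S}\sqrt{L_l^*}$ is independent of $\kappa$, and its law does not depend on $M$. The function $\sqrt{L_2^*}$ is a seminorm in $\beta$ that vanishes on the line $\gamma=tu$.

Suppose that $\tilde\beta=(t,\gamma)$ satisfies $Q(\tilde\beta)\le1+\epsilon$. Then $\kappa>0$, since $\kappa=0$ would give $\tilde\beta=0$ and $Q(\tilde\beta)=4$. The bounds on $L_2$, $L_1$ and $L$ give
$$\|\gamma-tu\|\le2/M,\qquad1-\epsilon/2\le t\le1+\epsilon/2+O(1/M),$$
where the implied constant depends only on $L$. In particular, $t<2$ for large $M$.

We must have $Q^*(\tilde\beta)=\kappa(2-t)^2$. Otherwise, shrinking $\tilde\beta$ slightly toward the origin would decrease $Q^*$. It follows that $\nu(\gamma)\le\sqrt\kappa(2-t)$.

We must also have $t\nu(u)\ge\sqrt\kappa(2-t)$. Otherwise, the point $(t_1,t_1u)$ with $t_1$ slightly larger than $t$ would have a smaller value of $Q^*$. Together, these give
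$$\frac{2-t}t\le\frac{\nu(u)}{\sqrt\kappa}\le\frac{2-t}t+\frac{4\sup_{\|z\|=1}\nu(z)}{M\sqrt\kappa}.$$
Let $M\to\infty$. With probability at least $1-\delta$, we have $\kappa>0$ and
$$\frac{1-\epsilon/2}{1+\epsilon/2}\le\frac{\nu(u)}{\sqrt\kappa}\le\frac{1+\epsilon/2}{1-\epsilon/2}.$$
For $\epsilon\le1/4$, this implies
$$P\Big\{\kappa>0,\ \Big|\max_{l\in S}L_l^*(u)/\kappa-1\Big|\le3\epsilon\Big\}\ge1-\delta.\tag{A2}$$

Let $\kappa_0$ be a median of $\kappa$. It is positive because $P(\kappa=0)\le\delta$. For a Poisson scheme, $\kappa\in\{0\}\cup[1/2,\infty)$, so $\kappa_0\ge1/2$.

Take $S=\{l\}$ in (A2) and use $P(\kappa\ge\kappa_0)\ge1/2$ together with independence. This gives the first inequality in (3).

Next take $S=\{3,\dots,k\}$ and use $P(\kappa\le\kappa_0)\ge1/2$. If $q_l$ denotes the $l$th summand in (3), we obtain $1-\prod_l(1-q_l)\le2\delta$. Hence $\sum_lq_l\le-\log(1-2\delta)\le4\delta$. $\square$

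**Proof of Theorem 3.** (a) Apply Algorithm 1 independently to each group. By Lemma A3, both conditions in (2) hold if $r\ge Cp\sqrt\ell/\epsilon$. They also hold if $r\ge Cp/\epsilon^2$, since then $\|E_i\|\le\epsilon/16$ always. In either case Theorem 1 applies.

For the bound $Cp^2$, discard the vectors $a_{ij}=0$ and consider the polytope
$$\Big\{w\ge0:\sum_jw_ja_{ij}a_{ij}'=I\Big\}.$$
Each vertex has at most $(p+1)(p+2)/2$ nonzero coordinates. The all-ones vector is a convex combination of vertices. Draw a vertex according to that combination; then $L_i^*=L_i$.

(b) Let the scheme have size $r$. First take $L_1=\sum_{a\le p}(1-\beta_a)^2$, with all other groups zero. The event in (1) requires every term to be kept, so $r\ge(1-\delta)p$.

Now put $c_1=2^{-26}$ and
$$b=\Big\lfloor\min\Big\{\frac{p-1}2,\ \frac{c_1\sqrt\ell}\epsilon,\ \frac{c_1}{\epsilon^2}\Big\}\Big\rfloor.$$
If $b<64$, then $r_*\le Cp$ and we are done. Otherwise, form $G=\lfloor(p-1)/(2b)\rfloor$ disjoint blocks of coordinates of $\gamma$, each with $b$ left and $b$ right coordinates. We show that $r>Gb^2/4$. This gives $r\ge(p-1)b/16\ge cr_*$.

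Suppose instead that $r\le Gb^2/4$. For $n$ large enough, use the homogeneous group with loss
$$L(\gamma)=\frac1{2b^2}\sum_{\text{blocks}}\ \sum_{a\text{ left}}\ \sum_{e\text{ right}}(\gamma_a+\gamma_e)^2.$$
Choose a block uniformly at random. Let $u$ vanish outside it and equal independent uniform sign vectors $\xi,\zeta$ on its two halves. Then $L(u)\le2$.

Let $\omega_{ae}$ be the multipliers that the rule of group $l$ gives to the terms of this block. Then
$$Z_l:=\frac{L_l^*(u)}{\kappa_0}-L(u)=\sigma+\xi'H\zeta,\qquad H_{ae}=\frac{\omega_{ae}/\kappa_0-1}{b^2},\qquad\sigma=\sum_{a,e}H_{ae}.$$
The matrix $H$ is independent of $(\xi,\zeta)$. Averaging (3) over $u$ gives an index $l$ with
$$P(Z_l<-6\epsilon)\le2\delta,\qquad P(Z_l>6\epsilon)\le\frac{4\delta}{k-2}\le12e^{-\ell}.$$

Given $H$, the variable $\xi'H\zeta$ is symmetric. Hence $P(\sigma<-6\epsilon)\le4\delta\le1/4$. The expected number of nonzero $\omega_{ae}$ is at most $r/G\le b^2/4$. So at least half of them vanish with probability at least $1/2$. Thus, with probability at least $1/4$, we have $\sigma\ge-6\epsilon$ and $H$ satisfies the hypothesis of Lemma A4.

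Put $h=\lfloor(768\epsilon b)^2\rfloor+1$, so that $\sqrt h/(64b)>12\epsilon$. By the choice of $c_1$, we have $h\le1+b/64\le b/32$ and $h\le1+\ell/64$. Lemma A4 gives
$$12e^{-\ell}\ge P(Z_l>6\epsilon)\ge\frac1{128}\Big(\frac3{32}\Big)^h\ge\frac3{4096}\,e^{-\ell/2}.$$
This is false when $\delta_0$ is small enough. $\square$

**Proof of Corollary 1.** Each function $L_i(\beta)-\beta'\Sigma\beta$ is convex, and so is their maximum $Q(\beta)-\beta'\Sigma\beta$. Since $\hat\beta_N$ minimizes $Q$ over the convex set $B$,
$$Q(\beta)-Q(\hat\beta_N)\ge(\beta-\hat\beta_N)'\Sigma(\beta-\hat\beta_N)\qquad\text{for all }\beta\in B.$$
Now apply Lemma A3 and Theorem 1 with $\epsilon=Cp\sqrt\ell/r$. $\square$

**Proof of Theorem 4.** (a) For the upper bound, take $\pi_{ij}=\min\{1,r\|a_{ij}\|^2/(p+1)\}$. The summands of $E_i$ are independent and centered, with norms at most $(p+1)/r$. Their total variance is also at most $(p+1)/r$. The matrix Bernstein inequality [21] gives the first condition in (2) when $r\ge Cp(\ell+\log p)/\epsilon$. The scalar Bernstein inequality gives the second when $r\ge Cp\ell/\epsilon^2$. Theorem 1 applies.

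For the lower bound, let the scheme have size $r$. Put $m=4r/(p-1)$ and choose an even $N\ge\max(4,32m/\epsilon)$. Let $n=(p-1)N$. For each coordinate vector $e_a$ of $\gamma$, include $N$ rows equal to $\pm\sqrt{p-1}\,e_a$, half with each sign. This homogeneous group has loss $\|\gamma\|^2$.

Choose $a$ uniformly and put
$$Z=\frac{L_l^*(e_a)}{\kappa_0}=\sum_j\frac{I_j}{\kappa_0N\pi_j},$$
where the sum is over the $N$ rows belonging to $a$. By Theorem 2, $\kappa_0\ge1/2$, and some $l$ satisfies
$$P(Z<1-3\epsilon)\le2\delta,\qquad P(Z>1+3\epsilon)\le12\delta/k.$$
Also $\mathbb E\sum_j\pi_j\le r/(p-1)$.

By Markov's inequality, we can fix $a$ and the probabilities so that all three bounds hold conditionally, with an extra factor of 4. For small $\delta_0$, Lemma A5 applies and gives $48\delta/k\ge\frac12\exp(-C\epsilon^2m)$. Hence $r\ge cp\ell/\epsilon^2$.

(b) Take $L_1=(2-t)^2$, encoded by two rows. Let group 2 consist of $n$ rows with zero response and first covariate $\pm1$, half with each sign, so that $L_2=t^2$. All other entries and groups are zero, and $n\ge96r/\epsilon$ is even.

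By Markov's inequality, we can fix the probabilities so that the conditional failure probability is at most $3\delta$ and group 2 has expected size at most $3r$. Then $L_1^*=\kappa(2-t)^2$ and $L_2^*=Zt^2$, with $\kappa$ and $Z$ independent.

Success requires $\kappa>0$ and $|t-1|\le\epsilon/2$ at the minimizer, where $\sqrt{Z/\kappa}=(2-t)/t$. It therefore requires $|Z/\kappa-1|\le3\epsilon$. As in the proof of Theorem 2, a median $\kappa_0$ of $\kappa$ is at least $1/2$, and
$$P(Z/\kappa_0<1-3\epsilon)\le6\delta,\qquad P(Z/\kappa_0>1+3\epsilon)\le6\delta.$$
Lemma A5, with $m=3r$ and $N=n$, gives $6\delta\ge\frac12\exp(-C\epsilon^2r)$. Hence $r\ge c\log(1/\delta)/\epsilon^2$. $\square$
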